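\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\V}{\mathbb V}
\newcommand{\Hs}{\mathbb H}
\newcommand{\A}{\mathbf A}
\newcommand{\Q}{\mathbf Q}
\newcommand{\reg}{\mathcal R}
\newcommand{\Ns}{\mathcal N}
\newcommand{\xd}{x^\ddag}
\newcommand{\Ds}{D_G^{\rm sym}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Err}{Err}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
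\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{cond}{Condition}
\renewcommand{\thecond}{\Alph{cond}}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\arabic*),topsep=0.4em,itemsep=0em}

\title{Generic convergence rates for critical point regularization\\ under the source condition alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a non-convex regularizer one can usually compute only critical points of the Tikhonov functional. The known convergence rates for critical points require a source condition together with an inequality that couples the regularizer, the forward operator and the unknown solution. We remove this inequality, for almost every source element, for all analytic regularizers that are compact perturbations of strongly convex ones. The forward operator is arbitrary, and the limit may be a degenerate saddle point. We also obtain rates in the ordinary Bregman distance and in norm modulo the null space. For almost all exact data the error is equivalent to that of quadratic Tikhonov regularization, which gives Bregman rates up to $\delta^{4/3}$ and converse results. The theory covers the discrepancy principle and ReLU networks. Counterexamples show that the exceptional set, analyticity and compactness are each needed.
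\end{abstract}

\section{Introduction}

A linear inverse problem asks for a signal $x$ from data $y^\delta$ with $\norm{\A x-y^\delta}\le\delta$, where $\A\colon\X\to\Y$ is a bounded operator. Typically $\A$ has a null space or a non-closed range, and the inversion is stabilized by minimizing the Tikhonov functional $\frac12\norm{\A(\cdot)-y^\delta}^2+\alpha\reg$. Convergence rates for its global minimizers are available for quadratic \cite{EHN}, convex \cite{BO} and non-convex regularizers $\reg$ \cite{Grasmair,NETT}.

If $\reg$ is not convex, an algorithm can only be expected to solve
\begin{equation}\label{eq:crit}
\A^*(\A x-y^\delta)+\alpha G(x)=0,
\end{equation}
where $G$ is the gradient of $\reg$ or a substitute for it. Obmann and Haltmeier showed that this still defines a regularization method \cite{OHconv}. In \cite[Theorem 3.1]{OHrates} they proved the rate $\mathcal O(\delta)$ for the residual and the absolute symmetric Bregman distance. They make two assumptions on the limit $\xd$: the source condition $G(\xd)=\A^*w$, and a one-sided inequality, stated as (B2) below. The extension to non-gradient operators in \cite[Theorem 2.5]{OHH} uses the same two types of assumption. Ebner, Schwab and Haltmeier \cite{ESH} derive rates for separable penalties adapted to a frame decomposition of $\A$. Shumaylov et al.\ \cite{SBMS} prove convergence for a class of weakly convex regularizers, without rates in $\delta$. In \cite{OHrates,OHH} the inequality is verified when $G$ is monotone or $\ran(\A)$ is closed. For problems that are both non-convex and unstable it remains an assumption.

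In this paper we remove that assumption for analytic regularizers that are the sum of a strongly convex term and a term with compact gradient. The second term need not be small, and the regularizer is not perturbed. For all sequences of critical points we prove the following.
\begin{itemize}[itemsep=0em]
\item For almost every $w$, the source condition alone implies the rates of \cite{OHrates}. It also implies the rate $\mathcal O(\sqrt\delta)$ in norm modulo $\ker(\A)$, and the rate $\mathcal O(\delta)$ in the ordinary Bregman distance, for which \cite{OHrates} requires near-minimizers. Weaker source conditions give the corresponding lower rates (Theorem~\ref{thm:rates}).
\item For almost all exact data, the error is bounded above and below by that of quadratic Tikhonov regularization (Theorem~\ref{thm:two}).
\item Morozov's discrepancy principle converges with rates (Theorem~\ref{thm:morozov}). Its analysis was left open in \cite{OHrates}.
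\end{itemize}
The results concern a structured class of regularizers, and some restriction is unavoidable: for $C^\infty$ regularizers the rates can fail on a whole ball of source elements.

Generic regularity of critical points is known from the Sard--Smale theorem \cite{Smale} and, for finite dimensional semi-algebraic problems, from Drusvyatskiy, Ioffe and Lewis \cite{DIL}. These results give non-degeneracy under generic linear perturbations in all directions. Here $\A^*w$ varies only in $\ker(\A)^\perp$, and degeneracy may persist for every $w$. We therefore adapt the trivialization technique of real analytic geometry \cite{Hardt,PP} to parameters in a Hilbert space.

\paragraph{Outline:}
Section~\ref{sec:back} fixes the setting and recalls the known rates. Section~\ref{sec:rates} states a generic growth property and derives the error estimates from it. Section~\ref{sec:growth} proves the growth property. Section~\ref{sec:counter} contains counterexamples, and Section~\ref{sec:concl} concludes.

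\section{Background}\label{sec:back}

Let $\X,\Y$ be separable real Hilbert spaces and let $\A\colon\X\to\Y$ be linear and bounded. We write $\Q$ for the orthogonal projection onto $\V=\ker(\A)^\perp=\overline{\ran(\A^*)}$. Thus $\Q x=\A^+y$ for every solution of $\A x=y$, where $\A^+$ is the Moore--Penrose inverse.

\subsection{Notation}

\begin{definition}[Bregman distances]
For $\reg\colon\X\to\R$ and $G\colon\X\to\X$ we set
\begin{align*}
D_G(x,x_0)&=\reg(x)-\reg(x_0)-\ip{G(x_0),x-x_0},\\
\Ds(x,x_0)&=\ip{G(x)-G(x_0),x-x_0}.
\end{align*}
\end{definition}

A map is \emph{analytic} if it is locally the sum of a uniformly convergent power series. Analytic maps obey the identity theorem and the implicit function theorem, and they have local holomorphic extensions \cite{BS,BT}.

\begin{definition}[Thin sets]
A subset of a separable Hilbert space is \emph{thin} if it is contained in a countable union of sets $\{p\in U: F(p)=0\}$, where $U$ is open and convex and $F\colon U\to\R$ is analytic and not identically zero. ``Almost every'' means ``outside a thin set''.
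\end{definition}

\begin{lemma}[Thin sets are negligible]\label{lem:thin}
A thin set is meagre, and it is null for every non-degenerate Gaussian measure. Its preimage under a bounded linear operator with dense range is thin.
\end{lemma}

\begin{proof}
By the identity theorem $\{F=0\}$ is nowhere dense. Given a Gaussian measure, use coordinates in an eigenbasis of its covariance. At each zero of $F$ some partial derivative is non-zero. So the zero lies in one of the countably many sets $\{H=0,\ \partial_jH\ne0\}$, where $H$ is a partial derivative of $F$ of order $\ge0$. Such a set meets each line in the $j$-th direction in a countable set, and is null by Fubini's theorem. Finally, if $L$ has dense range, then $F\circ L$ is not identically zero on the open convex set $L^{-1}(U)$.
\end{proof}

\subsection{Critical point regularization}

\begin{cond}[Analytic regularizers]\label{cond:A}
We have $\reg=\reg_0+\psi$ and $G=\nabla\reg$, where
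\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $\reg_0,\psi\colon\X\to\R$ are analytic;
\item $\reg_0$ is strongly convex, with modulus $\mu_0>0$;
\item $\nabla\psi$ maps bounded sets to relatively compact sets.
\end{enumerate}
\end{cond}

This condition involves neither $\A$ nor the solution. One may take for $\psi$ any analytic function of $Tx$, where $T$ is a compact linear operator into a Banach space. On $L^2$ of a bounded domain, this includes convolutional networks with continuous kernels, analytic activations such as $\tanh$ or softplus, and arbitrary weights.

Let $y\in\ran(\A)$ and $\norm{y_k-y}\le\delta_k$ with $0<\delta_k\to0$, and let $\alpha_k>0$. We call $(x_k)_k$ a \emph{critical sequence} if $\A^*(\A x_k-y_k)+\alpha_kG(x_k)=0$ for all $k$. Its elements lie in
\[
\Ns=\{x\in\X: G(x)\in\V\}.
\]
We consider two parameter choices:
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
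\item $\alpha_k\to0$ and $\delta_k^2/\alpha_k\to0$;
\item $\delta_k\le\norm{\A x_k-y_k}\le\tau\delta_k$ for a fixed $\tau>1$.
\end{enumerate}

\begin{lemma}[Convergence]\label{lem:conv}
Let Condition~\ref{cond:A} hold and let $(x_k)_k$ be a critical sequence with (P1) or (P2). If $x_k\rightharpoonup\xd$, then $x_k\to\xd$ in norm, $\A\xd=y$ and $\xd\in\Ns$. If $\nabla\psi$ is bounded, then $(x_k)_k$ always has a convergent subsequence.
\end{lemma}

\begin{proof}
For any solution $x^*$ of $\A x=y$, the critical point equation and (A2) give
\begin{align}
2\alpha_k\ip{G(x_k),x_k-x^*}&=\norm{y_k-y}^2-\norm{\A x_k-y_k}^2-\norm{\A x_k-y}^2,\label{eq:id}\\
\mu_0\norm{x_k-x^*}^2&\le\ip{G(x_k),x_k-x^*}-\ip{\nabla\psi(x_k)+\nabla\reg_0(x^*),x_k-x^*}.\label{eq:sc}
\end{align}
By \eqref{eq:id}, $\limsup_k\ip{G(x_k),x_k-x^*}\le0$ for both parameter choices. If $\nabla\psi$ is bounded, then \eqref{eq:sc} shows that $(x_k)_k$ is bounded. It remains to prove the first claim.

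Let $x_k\rightharpoonup\xd$. By \eqref{eq:sc} and (A3), $\ip{G(x_k),x_k-x^*}$ is bounded below. Under (P1), \eqref{eq:id} then gives $\A x_k\to y$, and under (P2) this is immediate. Hence we may take $x^*=\xd$. The last term in \eqref{eq:sc} tends to zero by (A3), so $x_k\to\xd$. Finally, $\Ns$ is closed.
\end{proof}

We now recall the result to be improved. In \cite{OHrates}, $\reg\ge0$ is weakly lower semicontinuous, the Tikhonov functionals are coercive, and $D_G(x,x_0)\ge-\phi(x)$ for all $x,x_0$ and some tolerance function $\phi\colon\X\to[0,\infty)$.

\begin{cond}[Hypotheses of \cite{OHrates}]\label{cond:B}\hfill
\begin{enumerate}[label=(B\arabic*),leftmargin=3em]
\item $G(\xd)=\A^*w$ for some $w\in\Y$, called a source element.
\item There is $c\ge0$ with $\ip{G(z),\xd-z}\le c\norm{\A(z-\xd)}$ for all $z$ such that $G(z)\in\ran(\A^*)$ and $\abs{\reg(z)-\reg(\xd)}<\phi(\xd)$.
\end{enumerate}
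\end{cond}

Under Condition~\ref{cond:B}, \cite[Theorem 3.1]{OHrates} states that a critical sequence with $\alpha_k\asymp\delta_k$ and weak limit $\xd$ satisfies $\norm{\A x_k-y_k}=\mathcal O(\delta_k)$ and $\abs{\Ds(x_k,\xd)}=\mathcal O(\delta_k)$. Here $\asymp$ means that the ratio stays between two positive constants.

\subsection{Example}\label{sec:example}

Two facts delimit what can be expected under Condition~\ref{cond:A}. For individual source elements, (B1) alone gives no rate. On the other hand, (B2) can exclude a whole ball of source elements.

On $\ell^2$ let $\Sigma u=(\sigma_ju_j)_{j\ge1}$ with $0<\sigma_j\le2^{-j}$, and let $b=(2^{-j/2})_{j\ge1}$. Then $\norm b=1$ and $b\notin\ran(\Sigma)$. Put
\[
\alpha_k=\delta_k=\sigma_k^2,\qquad q_k=\alpha_k(\Sigma^2+\alpha_k)^{-1}b,\qquad\beta_k=\ip{b,q_k}.
\]
We have $q_k\to0$. The entries of $q_k$ are positive and the $k$-th one is $b_k/2$, so
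\begin{equation}\label{eq:q}
2^{-k-1}\le\beta_k\le1,\qquad\norm{\Sigma q_k}^2/\alpha_k\ge2^{-k-2}.
\end{equation}

\begin{example}[Quartic regularizers]\label{ex:quartic}
Let $\X=\ell^2\times\R$, $\A(u,v)=\Sigma u$ and $\reg(u,v)=\frac12\norm{u+vb}^2+\frac14(v^2-\lambda)^2$. Condition~\ref{cond:A} holds with $\reg_0=\frac12\norm\cdot^2$, and
\[
G(u,v)=\bigl(u+vb,\ \ip{b,u}+v^3+(1-\lambda)v\bigr).
\]
\begin{enumerate}
\item Let $\lambda=1$ and $y_k=y=0$. Then $x_k=\sqrt{\beta_k}\,(-q_k,1)$ is a critical sequence, and its limit $\xd=0$ satisfies (B1) with $w=0$. By \eqref{eq:q},
\[
\abs{\Ds(x_k,\xd)}=\norm{\A x_k}^2/\alpha_k\ge2^{-2k-3}.
\]
Since $\delta_k=\sigma_k^2$ may decay as fast as we like, any prescribed rate fails for a suitable $\Sigma$.

\item Let $\lambda=2$. As $G(0)=0$ and $G'(0)$ is invertible, every small $w$ is the source element of some $\xd=(u^\ddag,v^\ddag)$ near $0$. We show that (B2) fails there for every tolerance function. Near $(0,1)$ the set $\Ns$ is a graph $z(u)=(u,v(u))$ with $\nabla v(0)=-b/2$. Hence $u\mapsto u+v(u)b$ is a local diffeomorphism, and $G(z(u))\in\ran(\A^*)$ for a dense set of small $u$. We have $\abs{\reg(0,1)-\reg(0)}=1/4$, while $D_G(0,x_0)=-1/3$ for $x_0=\sqrt{2/3}\,(-b,1)$. Since $\phi(\xd)\ge-D_G(\xd,x_0)$, (B2) would apply to these $z(u)$, and by continuity to all small $u$. Taking $u=u^\ddag\pm th$ and $t\to0$ gives $\abs{\ip{u^\ddag+v(u^\ddag)b,h}}\le c\norm{\Sigma h}$ for all $h$. Thus $u^\ddag+v(u^\ddag)b=\Sigma w+(v(u^\ddag)-v^\ddag)b$ lies in $\ran(\Sigma)$, which is false.
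\end{enumerate}
\end{example}

\section{Rates for almost every source element}\label{sec:rates}

Unless stated otherwise, Condition~\ref{cond:A} holds in this section. For a critical sequence with limit $\xd$ we estimate the combined error
\[
\Err_k=\abs{\Ds(x_k,\xd)}+\abs{D_G(x_k,\xd)}+\norm{\Q(x_k-\xd)}^2.
\]
Constants may depend on $\A$, $\reg$, $\xd$ and $\tau$.

\subsection{Error estimates}

The estimates rest on the following properties of a point $\xd\in\Ns$, which we derive from Condition~\ref{cond:A}.

\begin{cond}[Local growth]\label{cond:C}
There are $\mu,\kappa,L>0$ such that all $x\in\Ns$ near $\xd$ satisfy, with $h=x-\xd$,
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item $\Ds(x,\xd)\ge\mu\norm{\Q h}^2-\kappa\norm{\A h}^2$;
\item $\abs{\Ds(x,\xd)}+\abs{D_G(x,\xd)}\le L\norm{\Q h}^2$;
\item $\norm{G(x)-G(\xd)}\le L\norm{\Q h}$.
\end{enumerate}
\end{cond}

\begin{theorem}[Generic growth]\label{thm:growth}
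There is a thin set $E\subseteq\V$, depending only on $\reg$ and $\ker(\A)$, such that the following hold for every $\xd\in\Ns$.
\begin{enumerate}
\item If $G(\xd)\notin E$, then (C1) and (C2) are satisfied.
\item If $\Q\xd\notin E$, then (C1), (C2) and (C3) are satisfied.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:growth}. With this set $E$, our main result reads as follows.

\begin{theorem}[Convergence rates]\label{thm:rates}
Let Condition~\ref{cond:A} hold and let $(x_k)_k$ be a critical sequence with (P1) and weak limit $\xd$. Suppose that $G(\xd)\notin E$ or $\A^+y\notin E$. Then, for large $k$,
\begin{equation}\label{eq:main}
\frac{\norm{\A x_k-y_k}^2}{\alpha_k}+\Err_k\le C\Bigl(\frac{\delta_k^2}{\alpha_k}+K(\alpha_k)\Bigr),
\end{equation}
where $K(\alpha)=\inf_{w\in\Y}\{\norm{G(\xd)-\A^*w}^2+\alpha\norm w^2\}$.

In particular, for almost every $w\in\Y$, every critical sequence with $\alpha_k\asymp\delta_k$ whose weak limit satisfies $G(\xd)=\A^*w$ obeys
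\begin{enumerate}
\item $\norm{\A x_k-y_k}=\mathcal O(\delta_k)$;
\item $\abs{\Ds(x_k,\xd)}=\mathcal O(\delta_k)$;
\item $\abs{D_G(x_k,\xd)}=\mathcal O(\delta_k)$;
\item $\norm{\Q(x_k-\xd)}=\mathcal O(\sqrt{\delta_k})$.
\end{enumerate}
\end{theorem}

The passage from growth to rates needs no structure of $G$. It combines the testing argument of \cite{BO,OHrates} with approximate source conditions \cite{Hofmann}.

\begin{proposition}[Basic estimate]\label{prop:basic}
Let $G\colon\X\to\X$ be any map, let $G(\xd)\in\V$ and $\norm{\A\xd-y^\delta}\le\delta$, and let $x=\xd+h$ solve \eqref{eq:crit}. Suppose that
\begin{equation}\label{eq:lower}
\Ds(x,\xd)\ge\mu\norm{\Q h}^2-\kappa\norm{\A h}^2-c\norm{\A h}
\end{equation}
with $\mu,\kappa,c\ge0$ and $2\kappa\alpha\le1$. For $w\in\Y$ put
\[
\Gamma=2\alpha(\delta/\alpha+\norm w+c)^2+\norm{G(\xd)-\A^*w}^2/\mu\in[0,\infty],
\]
where $0/0=0$. Then $\norm{\A x-y^\delta}^2/\alpha+\abs{\Ds(x,\xd)}+\mu\norm{\Q h}^2\le9\Gamma$.
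\end{proposition}

\begin{proof}
Write $a=\norm{\A h}$, $d=\norm{G(\xd)-\A^*w}$ and $\Delta=\Ds(x,\xd)+\kappa a^2+ca$, so that $\Delta\ge\mu\norm{\Q h}^2$. Testing \eqref{eq:crit} with $h$ gives
\[
\frac{a^2}\alpha+\Ds(x,\xd)=\frac{\ip{y^\delta-\A\xd,\A h}}\alpha-\ip{G(\xd),h}\le\Bigl(\frac\delta\alpha+\norm w\Bigr)a+d\norm{\Q h}.
\]
With $\kappa\le1/(2\alpha)$ and Young's inequality we obtain
\[
\frac{a^2}{2\alpha}+\Delta\le\Bigl(\frac\delta\alpha+\norm w+c\Bigr)a+d\norm{\Q h}\le\frac\Gamma2+\frac{a^2}{4\alpha}+\frac\Delta2 .
\]
Hence $a^2/(2\alpha)+\Delta\le\Gamma$, and in particular $\mu\norm{\Q h}^2\le\Gamma$. Next, $ca\le\alpha c^2/2+a^2/(2\alpha)\le2\Gamma$, so $\abs{\Ds(x,\xd)}\le\Delta+\kappa a^2+ca\le3\Gamma$. Finally, $\norm{\A x-y^\delta}^2/\alpha\le2(a^2+\delta^2)/\alpha\le5\Gamma$.
\end{proof}

Condition~\ref{cond:B} yields \eqref{eq:lower} with $\mu=\kappa=0$ at all points to which (B2) applies. The estimate of \cite{OHrates} is therefore a special case of Proposition~\ref{prop:basic}.

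\begin{proof}[Proof of Theorem~\ref{thm:rates}]
By Lemma~\ref{lem:conv}, $x_k\to\xd\in\Ns$ and $\Q\xd=\A^+y$. By Theorem~\ref{thm:growth}, (C1) and (C2) apply to $x=x_k$ for large $k$. Use Proposition~\ref{prop:basic} with $c=0$, take the infimum over $w$, and bound $\abs{D_G}$ by (C2). This gives \eqref{eq:main}. The set $\{w:\A^*w\in E\}$ is thin by Lemma~\ref{lem:thin}, and $G(\xd)=\A^*w$ implies $K(\alpha)\le\alpha\norm w^2$. This proves (1)--(4).
\end{proof}

\begin{corollary}[Low order rates]\label{cor:low}
Let $0<\nu\le1/2$ and $\alpha_k\asymp\delta_k^{2/(2\nu+1)}$. For almost every $\omega\in\X$, every critical sequence whose weak limit satisfies $G(\xd)=(\A^*\A)^\nu\omega$ obeys
\[
\norm{\A x_k-y_k}=\mathcal O(\delta_k),\qquad\Err_k=\mathcal O\bigl(\delta_k^{4\nu/(2\nu+1)}\bigr).
\]
\end{corollary}

\begin{proof}
We have $K(\alpha)=\alpha\ip{(\A^*\A+\alpha)^{-1}G(\xd),G(\xd)}\le\alpha^{2\nu}\norm\omega^2$, and the range of $(\A^*\A)^\nu$ is dense in $\V$. Apply \eqref{eq:main} and Lemma~\ref{lem:thin}.
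\end{proof}

The projection $\Q$ cannot be omitted in general. For $\A(u,v)=\Sigma u$ and $\reg(u,v)=\frac12\norm u^2+(\abs v^2-1)^2$ with $v\in\R^2$, the null space components of a critical sequence can be arbitrary points of the unit circle. Remark~\ref{rem:nondeg} describes when the full norm is controlled.

\subsection{Converse result}

Since $G(x_k)\to G(\xd)$, the argument of \cite[Proposition 3.6]{OHrates} shows that (B1) is also necessary for (1)--(4) in Theorem~\ref{thm:rates}. Indeed, under (1) the sequence $(y_k-\A x_k)/\alpha_k$ is bounded, and each of its weak cluster points is a source element. For almost all exact data we can determine the error itself up to constants. Let
\[
e_k=(\A^*\A+\alpha_k)^{-1}\bigl(\A^*(y_k-y)-\alpha_kG(\xd)\bigr).
\]
This is the error of quadratic Tikhonov regularization for the unknown $G(\xd)$ and the noise $y_k-y$.

\begin{theorem}[Two-sided estimate]\label{thm:two}
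Let $\A^+y\notin E$ and let $(x_k)_k$ be a critical sequence with (P1) and weak limit $\xd$. Then, for large $k$,
\[
C^{-1}\norm{e_k}^2\le\norm{\Q(x_k-\xd)}^2\le\Err_k\le C\norm{e_k}^2.
\]
\end{theorem}

\begin{proof}
Take $k$ so large that (C1)--(C3) apply to $x_k$ and $2\kappa\alpha_k\le1$, and drop the index. Put $u=\Q(x-\xd)$ and $\eta=G(x)-G(\xd)\in\V$. Then $\Ds(x,\xd)=\ip{\eta,u}$ and $\norm\eta\le L\norm u$, and \eqref{eq:crit} reads
\[
\A^*\A(u-e)=\alpha(e-\eta).
\]
Thus $e-u=\alpha(\A^*\A+\alpha)^{-1}(\eta-u)$, which gives $\norm e\le(2+L)\norm u$. Testing the same equation with $u-e$ gives
\[
\norm{\A(u-e)}^2/\alpha+\ip{\eta,u}=\ip{e,u+\eta}-\norm e^2\le(1+L)\norm e\norm u.
\]
By (C1),
\[
\mu\norm u^2\le\ip{\eta,u}+2\kappa\norm{\A(u-e)}^2+2\kappa\norm{\A e}^2\le(1+L)\norm e\norm u+2\kappa\norm\A^2\norm e^2.
\]
Hence $\norm u\le C\norm e$, and (C2) completes the proof.
\end{proof}

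The classical results for the quadratic case \cite{EHN,Neubauer} now carry over.

\begin{corollary}[High order rates and saturation]\label{cor:high}
In the setting of Theorem~\ref{thm:two} the following hold.
\begin{enumerate}
\item If $G(\xd)\in\ran((\A^*\A)^\nu)$ with $0<\nu\le1$ and $\alpha_k\asymp\delta_k^{2/(2\nu+1)}$, then $\Err_k=\mathcal O(\delta_k^{4\nu/(2\nu+1)})$. For $\nu=1$ this is $\mathcal O(\delta_k^{4/3})$.
\item Let $y_k=y$, $\alpha_k=2^{-k}$ and $0<\nu<1$. Then $\Err_k=\mathcal O(\alpha_k^{2\nu})$ if and only if $\norm{1_{[0,\lambda]}(\A^*\A)G(\xd)}=\mathcal O(\lambda^\nu)$ as $\lambda\to0$.
\item Let $y_k=y$. Then $\Err_k=\mathcal O(\alpha_k^2)$ if and only if $G(\xd)\in\ran(\A^*\A)$, and $\Err_k=o(\alpha_k^2)$ if and only if $G(\xd)=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Item (1) follows from $\norm{e_k}\le\delta_k/(2\sqrt{\alpha_k})+C\alpha_k^\nu$. For exact data, $\norm{e_k}^2=\int\alpha_k^2(\lambda+\alpha_k)^{-2}\,d\pi(\lambda)$, where $\pi$ is the spectral measure of $\A^*\A$ at $G(\xd)$. This integral lies between $\pi([0,\alpha_k])/4$ and $\sum_{j\ge0}4^{1-j}\pi([0,2^j\alpha_k])$, which gives (2). Item (3) follows from $\norm{e_k}^2/\alpha_k^2\to\int\lambda^{-2}\,d\pi(\lambda)$.
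\end{proof}

\subsection{Discrepancy principle}

The choice (P2) attains the best bound for $\Err_k$ that \eqref{eq:main} offers, without knowledge of $K$. In particular it gives the rates of Corollary~\ref{cor:low}.

\begin{theorem}[Morozov's principle]\label{thm:morozov}\hfill
\begin{enumerate}
\item Let $(x_k)_k$ be a critical sequence with (P2) and weak limit $\xd$. If $G(\xd)\notin E$ or $\A^+y\notin E$, then for large $k$
\[
\Err_k\le C\inf_{0<\alpha\le1}\bigl(\delta_k^2/\alpha+K(\alpha)\bigr).
\]
\item Suppose that $\nabla\psi$ is bounded and that $G$ has no zero on $\{x:\A x=y\}$. Then for large $k$ there are $\alpha_k>0$ and a corresponding critical point $x_k$ with $\norm{\A x_k-y_k}=\tau\delta_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Put $h=x_k-\xd$. Then $\norm{\A h}\le(1+\tau)\delta_k$, and $\ip{G(x_k),h}\le0$ by \eqref{eq:id}. By Lemma~\ref{lem:conv} and (C1), for large $k$ and every $w$,
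\[
\mu\norm{\Q h}^2\le\kappa\norm{\A h}^2-\ip{G(\xd),h}\le C\delta_k^2+C\delta_k\norm w+\norm{G(\xd)-\A^*w}\norm{\Q h}.
\]
Now use $\delta_k\norm w\le\delta_k^2/\alpha+\alpha\norm w^2$, Young's inequality and (C2).

(2) By (A3) and the mean value theorem, $\psi$ is weakly sequentially continuous. So $\reg$ is weakly sequentially lower semicontinuous, and it is coercive. It therefore has a minimizer $x_k$ on $\{x:\norm{\A x-y_k}\le\tau\delta_k\}$. Slater's condition holds, so $G(x_k)+\lambda_k\A^*(\A x_k-y_k)=0$ for some $\lambda_k\ge0$, and the constraint is active if $\lambda_k>0$. Suppose that $\lambda_k=0$ infinitely often. Along these indices $G(x_k)=0$ and $\A x_k\to y$. As in Lemma~\ref{lem:conv}, \eqref{eq:sc} yields a subsequence converging in norm to a solution of $\A x=y$, at which $G$ vanishes. This was excluded, so we can take $\alpha_k=1/\lambda_k$.
\end{proof}

\subsection{Piecewise analytic regularizers}

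Because degenerate null space directions are allowed, non-smooth regularizers can be treated by adding variables. Let $\reg_i=\reg_0+\psi_i$, $i=1,\dots,n$, satisfy Condition~\ref{cond:A}. Let $\reg$ be continuous, and suppose that for every $x$
\[
I(x)=\{i\ge1:\reg_i(x)=\reg(x)\}\ne\emptyset,\qquad G(x)\in\operatorname{conv}\{\nabla\reg_i(x):i\in I(x)\}.
\]
An example is $\reg_0$ plus a network with finitely many ReLU neurons, with $G$ computed by backpropagation. As $G$ may jump, the source condition is imposed on the limit of the gradients.

\begin{corollary}[Non-smooth case]\label{cor:pw}
For such $\reg$ and $G$ there is a thin set $E\subseteq\V$ for which Theorems~\ref{thm:rates}, \ref{thm:two} and \ref{thm:morozov}(1) hold for all critical sequences with $x_k\rightharpoonup\xd$ and $G(x_k)\rightharpoonup\xi^\ddag$. Here $\xi^\ddag$ replaces $G(\xd)$ in the hypotheses and in the conclusions, including the Bregman distances.
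\end{corollary}

\begin{proof}
For non-empty $I\subseteq\{1,\dots,n\}$ identify $\{\lambda\in\R^I:\sum_i\lambda_i=1\}$ with $\R^{\abs I-1}$, and put
\[
\reg_I(x,\lambda)=\sum_{i\in I}\lambda_i\reg_i(x),\qquad\A_I(x,\lambda)=\A x.
\]
Then $\reg_I$ satisfies Condition~\ref{cond:A} with strongly convex part $\reg_0(x)+\abs\lambda^2/2$, and $\ker(\A_I)^\perp=\V\times\{0\}$. Let $E$ be the union over $I$ of the sets from Theorem~\ref{thm:growth}.

Write $G(x_k)$ as a convex combination with weights $\lambda^k$. Every subsequence has a further subsequence on which $I(x_k)=I$ is constant and $\lambda^k\to\lambda$. Along it, $\reg_I(x_k,\lambda^k)=\reg(x_k)$ and $\nabla\reg_I(x_k,\lambda^k)=(G(x_k),0)$. So $(x_k,\lambda^k)$ is a critical sequence for $\A_I$ and $\reg_I$. By Lemma~\ref{lem:conv} it converges in norm, whence $\reg_I(\xd,\lambda)=\reg(\xd)$ and $\nabla\reg_I(\xd,\lambda)=(\xi^\ddag,0)$. All quantities in the estimates therefore agree for the original and the enlarged problem, and the estimates hold along this subsequence. If an estimate of the form $a_k\le Cb_k$ failed for the whole sequence, there would be a subsequence with $a_{k_j}>jb_{k_j}$, a contradiction.
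\end{proof}

The proof also shows that $(G(x_k))_k$ has a convergent subsequence whenever $(x_k)_k$ converges weakly.

\section{Generic growth}\label{sec:growth}

In this section we prove Theorem~\ref{thm:growth}. The set $\Ns$ may be singular. Nevertheless, we show that near a generic point one of $\Q x$ and $G(x)$ is an analytic function of the other, and that this function is a gradient.

We use three finite dimensional facts. A set defined by a first order formula in polynomial equations and inequalities is semi-algebraic (Tarski--Seidenberg, see \cite{BCR}). The zero set of a real analytic function is locally connected. A real analytic function is locally constant on its set of critical points. For the last two see \cite{Loj,BM}.

\subsection{Analytic families}

For finite dimensional parameters, statements like the next one belong to the theory of Hardt triviality and Zariski equisingularity \cite{Hardt,PP}. The interpolation of roots is taken from there. We give the proof because our parameter ranges over a Hilbert space.

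\begin{lemma}[Generic triviality]\label{lem:triv}
Let $O\subseteq\V\times\R^m$ be open and let $\mathcal F$ be a finite family of analytic functions $O\to\R$. There is a thin set $E\subseteq\V$ with the following property. For every $(p_0,s_0)\in O$ with $p_0\notin E$ there are an open ball $B$ around $p_0$, an open neighborhood $\Omega$ of $s_0$ and a map $\Psi\colon B\times\Omega\to\R^m$ with $\Psi(p_0,s)=s$ such that
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item $(p,s)\mapsto(p,\Psi(p,s))$ is a homeomorphism onto an open subset of $O$;
\item $\Psi(\cdot,s)$ is analytic for every $s\in\Omega$;
\item for $F\in\mathcal F$ and $s\in\Omega$, the function $p\mapsto F(p,\Psi(p,s))$ vanishes either identically or nowhere on $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $m$.

\emph{Step 1: Localization.} Open covers in separable metric spaces have countable subcovers, and countable unions of thin sets are thin. So it suffices to prove the lemma on some neighborhood of each point $(p_1,s_1)\in O$, and we may skip the points with $p_1$ in a fixed thin set. In particular, we may assume that $O$ is a product of balls. Discard the functions that vanish identically. For each remaining $F$ choose $s_F$ with $F(\cdot,s_F)\not\equiv0$, and skip the zeros of $F(\cdot,s_F)$. For $m=0$ this finishes the proof.

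\emph{Step 2: Weierstrass preparation.} Let $m\ge1$ and let $(p_1,s_1)$ be a remaining point. The product of the functions $F(p_1,\cdot)$ is not identically zero. Hence there are affine coordinates $s=(s',t)\in\R^{m-1}\times\R$ with $s_1=0$ in which no function $t\mapsto F(p_1,0,t)$ vanishes identically near $0$. Extend the functions $F$ holomorphically, and choose a small $\varepsilon>0$ such that they have no zero with $(p,s')=(p_1,0)$ and $\abs t=\varepsilon$. For $(p,s')$ near $(p_1,0)$, the power sums of the zeros of $F(p,s',\cdot)$ in the disc $\abs t<\varepsilon$ are
\[
\frac1{2\pi i}\oint_{\abs t=\varepsilon}t^j\,\frac{\partial_tF(p,s',t)}{F(p,s',t)}\,dt,\qquad j\ge0.
\]
They are holomorphic in $(p,s')$ and real for real $(p,s')$. By Newton's identities there are monic polynomials $P_F(p,s';t)$ in $t$, with real analytic coefficients on a neighborhood $O'$ of $(p_1,0)$, that have the same zeros as $F$ in $O'\times(-\varepsilon,\varepsilon)$. It suffices to prove the lemma for the $P_F$ on this set.

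\emph{Step 3: The induction hypothesis.} Let $P=t\prod_FP_F$. Let $\rho_1\le\dots\le\rho_d$ be the real parts of its complex roots, counted with multiplicity. These are continuous functions on $O'$. The \emph{type} of $(p,s')$ consists of
\begin{itemize}[topsep=0.3em,itemsep=0em]
\item the number of distinct complex roots of $P(p,s';\cdot)$,
\item the set of indices $i$ with $\rho_i=\rho_{i+1}$,
\item the set of pairs $(F,i)$ with $P_F(p,s';\rho_i)=0$.
\end{itemize}
By Tarski--Seidenberg, the type is determined by the signs of finitely many polynomials in the coefficients of the $P_F$. These form a finite family of analytic functions on $O'\subseteq\V\times\R^{m-1}$. The induction hypothesis for this family provides the thin set $E$.

Fix $(p_0,s_0',t_0)\in O'\times(-\varepsilon,\varepsilon)$ with $p_0\notin E$, and let $\Psi'\colon B\times\Omega'\to\R^{m-1}$ be the map belonging to $(p_0,s_0')$. By (T3) and the connectedness of $B$, the signs are constant along $p\mapsto(p,\Psi'(p,s'))$, and hence so is the type. Put $r_i(p,s')=\rho_i(p,\Psi'(p,s'))$.

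For fixed $s'$, each $r_i(\cdot,s')$ is analytic. Indeed, the number of distinct complex roots is constant, so locally in $p$ each root keeps its multiplicity $l$. It is then a simple root of $\partial_t^{l-1}P$ and depends analytically on $p$. The number of distinct real parts is also constant. So real parts that agree at a point agree nearby, and their order is locally constant.

\emph{Step 4: Interpolation.} Define an increasing homeomorphism $\theta(p,s',\cdot)$ of $\R$ by
\begin{equation}\label{eq:theta}
(1-\lambda)r_i(p_0,s')+\lambda r_{i+1}(p_0,s')\longmapsto(1-\lambda)r_i(p,s')+\lambda r_{i+1}(p,s'),\qquad\lambda\in[0,1],
\end{equation}
and by translations on the two unbounded intervals. This is well defined and bijective, because the same intervals are degenerate at $p_0$ and at $p$. The map $\theta$ is analytic in $p$ for fixed $(s',t)$, and $\theta(p_0,s',t)=t$.

It is also jointly continuous. Given a convergent sequence of arguments, pass to a subsequence on which the interval containing $t$ has a fixed index and, if it is bounded, $\lambda$ converges. Then take limits in \eqref{eq:theta}, which remains valid for degenerate intervals. The same argument applies to the inverse.

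Thus $\Psi(p,s',t)=(\Psi'(p,s'),\theta(p,s',t))$ induces a homeomorphism of $B\times\Omega'\times\R$ onto an open subset of $O'\times\R$. The real zeros of $P_F$ are the $r_i$ for which $(F,i)$ is recorded in the type, so (T3) holds. Restricting $\Psi$ to a small product neighborhood of $(p_0,s_0',t_0)$ completes the proof.
\end{proof}

\begin{lemma}[Generic critical values]\label{lem:values}
Let $\Hs$ be a separable Hilbert space and let $f\colon\V\times\Hs\to\R$ be analytic, with $\nabla_z^2f(p,z)$ Fredholm at every point. Put $\mathcal C=\{(p,z):\nabla_zf(p,z)=0\}$. Then there are a thin set $E\subseteq\V$ and countably many triples $(B,U,\zeta)$, consisting of an open ball $B\subseteq\V$, an open set $U\subseteq B\times\Hs$ and an analytic map $\zeta\colon B\to\Hs$, such that
\begin{enumerate}
\item the sets $U$ cover $\{(p,z)\in\mathcal C:p\notin E\}$;
\item $(p,\zeta(p))\in\mathcal C$ for all $p\in B$;
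\item the analytic function $\Lambda(p)=f(p,\zeta(p))$ satisfies
\[
f(p,z)=\Lambda(p),\qquad\nabla_pf(p,z)=\nabla\Lambda(p)\qquad\text{for all }(p,z)\in\mathcal C\cap U.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with a Lyapunov--Schmidt reduction at $(p_1,z_1)\in\mathcal C$. The kernel $N$ of $\nabla_z^2f(p_1,z_1)$ is finite dimensional, and this operator is invertible on $N^\perp$. By the implicit function theorem, the $N^\perp$-component of $\nabla_zf$ vanishes near $(p_1,z_1)$ exactly at the points $(p,\hat z(p,s))$. Here $\hat z$ is analytic on an open set $O\subseteq\V\times N$, and $\hat z(p,s)-z_1-s\in N^\perp$. Put $W(p,s)=f(p,\hat z(p,s))$ and $F=\norm{\nabla_sW}^2$. Then $\nabla_pW=\nabla_pf$, and $\nabla_sW$ is the $N$-component of $\nabla_zf$. So $(p,s)\mapsto(p,\hat z(p,s))$ maps $\{F=0\}$ homeomorphically onto a relatively open part of $\mathcal C$. Cover $\mathcal C$ by countably many such parts. Let $E$ be the union of the thin sets that Lemma~\ref{lem:triv} gives for the functions $F$.

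Let $F(p_0,s_0)=0$ with $p_0\notin E$, and take $B,\Omega,\Psi$ from Lemma~\ref{lem:triv}. Let $Z$ be the connected component of $s_0$ in $\{s\in\Omega:F(p_0,s)=0\}$. It is relatively open, by local connectedness. By (T1) and (T3), the points $(p,\Psi(p,s))$ with $p\in B$ and $s\in Z$ form a neighborhood of $(p_0,s_0)$ in $\{F=0\}$. For fixed $p$, the set $\Psi(p,Z)$ is a connected set of critical points of $W(p,\cdot)$. Therefore
\[
W(p,\Psi(p,s))=W(p,\Psi(p,s_0))=:\Lambda(p)\qquad\text{for }p\in B,\ s\in Z.
\]
By (T2) we may differentiate in $p$ at fixed $s$. Since $\nabla_sW$ vanishes at these points, we get $(\nabla_pW)(p,\Psi(p,s))=\nabla\Lambda(p)$. This proves (2) and (3) with $\zeta(p)=\hat z(p,\Psi(p,s_0))$ on a neighborhood $U$ of $(p_0,\hat z(p_0,s_0))$. Passing to a countable subcover gives (1).
\end{proof}

\subsection{Growth estimates}

Call a bounded self-adjoint operator $S$ \emph{essentially positive} if $\liminf_n\ip{Su_n,u_n}>0$ whenever $u_n\rightharpoonup0$ and $\inf_n\norm{u_n}>0$. By Weyl's criterion such an operator is Fredholm. Under Condition~\ref{cond:A} every $G'(x)$ is essentially positive, because $\nabla^2\reg_0(x)\ge\mu_0$ and $\nabla^2\psi(x)$ is compact, being the derivative of a compact map. The next fact is classical; compare \cite{Hestenes}.

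\begin{lemma}\label{lem:finsler}
If $S$ is essentially positive and $M$ is bounded, linear and injective, then there are $\mu,\kappa>0$ with $\ip{Su,u}\ge\mu\norm u^2-\kappa\norm{Mu}^2$ for all $u$.
\end{lemma}

\begin{proof}
Otherwise there are unit vectors with $\ip{Su_n,u_n}+n\norm{Mu_n}^2<1/n$. Then $Mu_n\to0$, so $u_n\rightharpoonup0$ by injectivity. This contradicts essential positivity.
\end{proof}

We prove the two parts of Theorem~\ref{thm:growth} separately and let $E$ be the union of the thin sets that occur. These are constructed from $\reg$ and $\V$ only. For $x\in\Ns$ near $\xd$ we write
\[
u=\Q(x-\xd),\qquad\eta=G(x)-G(\xd)\in\V.
\]
Then $\Ds(x,\xd)=\ip{\eta,u}$ and $\A(x-\xd)=\A u$.

\begin{proof}[Proof of Theorem~\ref{thm:growth}(2)]
Apply Lemma~\ref{lem:values} to $f(p,z)=\reg(p+z)$ with $\Hs=\ker(\A)$. Its Hessian in $z$ is a compression of $G'$, hence essentially positive and Fredholm. The set $\mathcal C$ corresponds to $\Ns$. If $p^\ddag=\Q\xd\notin E$, some triple satisfies
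\begin{equation}\label{eq:primal}
\reg(x)=\Lambda(\Q x),\qquad G(x)=\nabla\Lambda(\Q x)\qquad\text{for }x\in\Ns\text{ near }\xd,
\end{equation}
and $\nabla\Lambda(p)=G(p+\zeta(p))$ on $B$. Put $S=\nabla^2\Lambda(p^\ddag)$, $H=G'(p^\ddag+\zeta(p^\ddag))$ and $Jv=v+\zeta'(p^\ddag)v$ for $v\in\V$. Then $HJv=Sv\in\V$ and $Jv-v\perp\V$. Hence $\ip{Sv,v}=\ip{HJv,Jv}$ and $\norm{Jv}\ge\norm v$, so $S$ is essentially positive.

Taylor's formula and \eqref{eq:primal} give (C2), (C3) and $\ip{\eta,u}=\ip{Su,u}+\mathcal O(\norm u^3)$. Lemma~\ref{lem:finsler} with $M=\A|_\V$ now gives (C1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}(1)]
\emph{Step 1: A dual potential.} Apply Lemma~\ref{lem:values} to $f(\xi,x)=\ip{\xi,x}-\reg(x)$ with $\xi\in\V$ and $\Hs=\X$. Now $\mathcal C=\{(G(x),x):x\in\Ns\}$ and $\nabla_\xi f=\Q x$. For each triple we have $G(\zeta(\xi))=\xi$ and $\nabla\Lambda(\xi)=\Q\zeta(\xi)$ on $B$. With $H=G'(\zeta(\xi))$ and $J=\zeta'(\xi)$ we obtain, for $v\in\V$,
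\[
HJv=v,\qquad\ip{\nabla^2\Lambda(\xi)v,v}=\ip{Jv,v}=\ip{HJv,Jv}.
\]
Since $\norm v\le\norm H\norm{Jv}$, the operator $\nabla^2\Lambda(\xi)$ is essentially positive for every $\xi\in B$. It may have a kernel.

\emph{Step 2: The dimension of the kernel.} Fix $\xi_1\in B$ and split $\V$ into $\ker\nabla^2\Lambda(\xi_1)$ and its orthogonal complement. On a ball around $\xi_1$, the block of $\nabla^2\Lambda(\xi)$ belonging to the complement is invertible. So $\dim\ker\nabla^2\Lambda(\xi)$ equals the nullity of the Schur complement, a finite matrix that is analytic in $\xi$. Either this matrix vanishes identically, or its rank is constant off the zero set of a largest minor that does not vanish identically. Thus $\dim\ker\nabla^2\Lambda$ is locally constant outside a thin subset of $B$. We add these sets to $E$, for all of the countably many triples.

Let $\xi^\ddag=G(\xd)\notin E$, and choose a triple with $(\xi^\ddag,\xd)\in U$. Put $g(v)=\nabla\Lambda(\xi^\ddag+v)-\nabla\Lambda(\xi^\ddag)$. For $x\in\Ns$ near $\xd$ we have $(G(x),x)\in U$. Therefore $\Q x=\nabla\Lambda(G(x))$ and $\reg(x)=\ip{G(x),x}-\Lambda(G(x))$. It follows that
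\begin{equation}\label{eq:dual}
u=g(\eta),\qquad D_G(x,\xd)=\ip{\eta,g(\eta)}-\int_0^1\ip{\eta,g(t\eta)}\,dt.
\end{equation}
Let $S=g'(0)$, $N=\ker(S)$ and $T=\ran(S)$. Then $\V=N\oplus T$, $\dim N<\infty$, and $S$ is invertible on $T$. Subscripts $0$ and $1$ denote components in $N$ and $T$.

\emph{Step 3: Flat directions.} We claim that
\begin{equation}\label{eq:flat}
g(a)=0\quad\text{and}\quad\ran(g'(a))=T\qquad\text{for all small }a\in N.
\end{equation}
In finite dimensions this is the known fact that a gradient map of constant rank has affine fibers \cite{HN}. The map $v\mapsto(v_0,g_1(v))$ has an analytic local inverse $\Theta$ at $0$, and $g(\Theta(a,b))=(\gamma(a,b),b)$ for some $\gamma$. The derivative of $g\circ\Theta$ has kernel $\ker(\partial_a\gamma)\times\{0\}$. By Step 2 this kernel has dimension $\dim N$, so $\gamma$ does not depend on $a$. Consequently $g(\Theta(a,0))=0$, and the range of $g'(\Theta(a,0))$ does not depend on $a$. This range therefore equals $T$, and by self-adjointness the kernel equals $N$. Differentiating $g(\Theta(a,0))=0$ shows that $\partial_a\Theta(a,0)$ takes values in $N$. So the $T$-component of $\Theta(a,0)$ is constant, hence zero. Thus $\Theta(a,0)=a$, which proves \eqref{eq:flat}.

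\emph{Step 4: The estimates.} Taylor expansion at $\eta_0$ and \eqref{eq:flat} give $g(\eta)=g'(\eta_0)\eta_1+\mathcal O(\norm{\eta_1}^2)$, where $g'(\eta_0)\eta_1$ is orthogonal to $\eta_0$. Also $g'(\eta_0)=S+\mathcal O(\norm\eta)$. Hence, for all small $\eta\in\V$,
\begin{equation}\label{eq:exp}
g(\eta)=S\eta_1+\mathcal O(\norm\eta\norm{\eta_1}),\qquad
\ip{\eta,g(\eta)}=\ip{S\eta_1,\eta_1}+\mathcal O(\norm\eta\norm{\eta_1}^2).
\end{equation}
As $x\to\xd$ we have $\eta\to0$, so $\norm u$ and $\norm{\eta_1}$ are comparable. With \eqref{eq:dual} this proves (C2).

The operator $\A S$ is injective on $T$, and $S|_T$ is essentially positive. By Lemma~\ref{lem:finsler},
\[
\ip{S\eta_1,\eta_1}\ge\mu\norm{\eta_1}^2-\kappa\norm{\A S\eta_1}^2.
\]
By \eqref{eq:exp}, $\norm{\A S\eta_1}^2\le2\norm{\A u}^2+\mathcal O(\norm\eta^2\norm{\eta_1}^2)$. For small $\eta$ we conclude that $\ip{\eta,u}\ge\frac\mu2\norm{\eta_1}^2-2\kappa\norm{\A u}^2$, which gives (C1).
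\end{proof}

\begin{remark}[Non-degenerate limits]\label{rem:nondeg}
Suppose that the compression of $G'(\xd)$ to $\ker(\A)$ is injective. This holds whenever $\A$ is injective, and also in Example~\ref{ex:quartic}(2). The compression is then invertible, so near $\xd$ the set $\Ns$ is the graph of an analytic map $\zeta$ from $\V$ to $\ker(\A)$. Thus \eqref{eq:primal} holds with $\Lambda(p)=\reg(p+\zeta(p))$, and $\norm{x-\xd}\le C\norm{\Q(x-\xd)}$ on $\Ns$ near $\xd$. At such limits, Theorems~\ref{thm:rates}, \ref{thm:two} and \ref{thm:morozov}(1) hold in the full norm and without an exceptional set.
\end{remark}

\section{Counterexamples}\label{sec:counter}

By Example~\ref{ex:quartic}(1), the exceptional set in Theorem~\ref{thm:rates} can be non-empty even for a polynomial regularizer. We now show that the theorem fails without analyticity or without compactness. We use $\Sigma,b,q_k,\beta_k$ from Section~\ref{sec:example}.

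\subsection{Smooth regularizers}

Let $\X=\ell^2\times\R^2$, $\A(u,v,t)=\Sigma u$ and $\alpha_k=\delta_k=\sigma_k^2$. Choose $a\in C^\infty(\R)$ with $a(0)=a'(0)=0$ and $a=-2^{-k}\beta_k$ near $t=1/k$. A sum of disjoint bumps of widths $\asymp k^{-2}$ will do, because the heights decay exponentially. Let $\reg=\frac12\norm\cdot^2+\psi$, where $\psi$ is a compactly supported $C^\infty$ function of $(\ip{b,u},v,t)$, chosen such that
\[
\reg(u,v,t)=\tfrac12\norm u^2+v\bigl(\ip{b,u}-a(t)\bigr)\qquad\text{if }\abs{\ip{b,u}},\abs v,\abs t<2.
\]
Condition~\ref{cond:A} holds with $C^\infty$ in place of analytic. In the region above, $G(u,v,t)=(u+vb,\ \ip{b,u}-a(t),\ -va'(t))$.

For any $w$ with $\norm w\le1$ put $v^\ddag=\ip{b,\Sigma w}$ and $\xd=(\Sigma w-v^\ddag b,v^\ddag,0)$. Then $G(\xd)=\A^*w$. From $(\Sigma^2+\alpha_k)q_k=\alpha_kb$ we see that
\[
x_k=\xd+(-2^{-k}q_k,\ 2^{-k},\ 1/k)
\]
is a critical sequence for the data $y_k=\A\xd+\alpha_kw$. It converges to $\xd$, and by \eqref{eq:q}
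\[
\abs{\Ds(x_k,\xd)}=\norm{\A(x_k-\xd)}^2/\alpha_k\ge2^{-3k-2}.
\]
If $\sigma_k$ decays fast enough, any prescribed rate in $\delta_k$ fails for all source elements in the unit ball simultaneously.

\subsection{Non-compact perturbations}

Let $\X=\ell^2$, $\A=\Sigma$ and $\reg(x)=\sum_j\rho(x(j))$ with $\rho(t)=t^2/2+4\sin^2t$. Then (A1) and (A2) hold with $\reg_0=\frac12\norm\cdot^2$, and $G$ is Lipschitz. Since $\rho'$ is onto, $\rho'(0)=0$ and $\rho''(0)>0$, every $w$ is the source element of some $\xd\in\ell^2$.

At $t_*=3\pi/4$ we have $\rho'(t_*)<0$. For large $k$, let $x_k$ be $\xd$ with its $k$-th entry replaced by $t_*$, and put
\[
\alpha_k=\sigma_k^2\,\frac{t_*-\xd(k)}{\sigma_kw(k)-\rho'(t_*)}>0,\qquad y_k=\A\xd+\alpha_kw,\qquad\delta_k=(1+\norm w)\alpha_k.
\]
Then $(x_k)_k$ is a critical sequence with $\alpha_k\asymp\delta_k\to0$ and $x_k\rightharpoonup\xd$. However, $\Ds(x_k,\xd)\to t_*\rho'(t_*)\ne0$. Without (A3) the conclusion can therefore fail for every source element.

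\section{Conclusion}\label{sec:concl}

For analytic and piecewise analytic compact perturbations of strongly convex regularizers, the source condition alone gives the $\mathcal O(\delta)$ rates of critical point regularization for almost every source element. The same holds in the ordinary Bregman distance and under the discrepancy principle. For almost all exact data, every convergent sequence of critical points has, modulo the null space, the error of quadratic Tikhonov regularization up to constants. The counterexamples show that ``almost every'' cannot be replaced by ``every'', nor ``analytic'' by ``smooth''.

Our estimates concern exact critical points, and the constants are not explicit. Approximate critical points need not lie in $\Ns$. Finding the solver tolerance that preserves the rates at degenerate limits remains open.

\end{document}
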